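# A Rice–Shapiro Theorem for Well-Structured Processes and Their Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In several settings, coverability in broadcast networks stays decidable when finite-state processes are replaced by well-structured ones. We characterize when this happens, using a general theorem on well-structured transition systems.

Consider any property that passes from a system to the systems it weakly simulates. We prove that it is decidable for reset nets if and only if it is decidable for finite systems, every net satisfying it has a finite-state abstraction satisfying it, and every net violating it has a finite counterexample. The same holds for lossy channel systems and for lossy programs over arbitrary algebraic data types. In all three models silent moves are allowed. The theorem also holds for the class of all effective well-structured systems, and it fails for VASS. For reset nets, the space used by any algorithm bounds the threshold needed by counter abstraction.

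For each class to which the theorem applies, and any set of communication schedules, network coverability is therefore decidable exactly when it is decidable for finite-state processes and every safe process has a safe finite-state abstraction. We give a semantics for which the first condition holds and the second fails.

## 1 Introduction

Well-structured transition systems (WSTS) give one proof that coverability is decidable for reset nets, lossy channel systems and many other models [1, 12]. Beyond coverability, the picture has been assembled problem by problem. For such models, undecidability is known for recurrence [2, 11], boundedness [9, 17], behavioural equivalences [21] and coverability in the presence of a stack [20]. See [22] for a survey.

Broadcast networks consist of arbitrarily many copies of one process, each sending messages to its neighbours in a graph. For finite-state processes, coverability is undecidable on arbitrary static graphs. It is decidable on cliques, on graphs with bounded paths, and under reconfiguration [6, 7, 8], and the exact complexity for bounded paths is now known [4]. Balasubramanian [3] extended these decidability results to well-structured processes. Under reconfiguration, his algorithm only asks coverability questions about a single process. For static graphs, it treats the whole network as a new WSTS.

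This leaves a general question. Which decidability results pass from finite-state to well-structured processes, and what methods can be needed to prove them?

In this paper we answer it for every *refinement-closed* property, that is, every property inherited by the systems that a given system weakly simulates. Examples are linear-time specifications of visible behaviour, and safety of a network built from the system. We treat the following classes:

- reset nets, lossy channel systems, and lossy programs over algebraic data types, all with silent moves;
- all effective WSTS, with or without silent moves.

For each of them, **a refinement-closed property is decidable if and only if one generic algorithm decides it**. That algorithm uses a decision procedure for finite systems to search for a finite abstraction or a finite counterexample (Theorem 16). We derive this from an analogue of the Rice–Shapiro theorem [19], in which finite-state systems take the place of finite functions (Theorem 15).

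The result can be used in both directions. Any decision procedure, however it works, proves that finite-state abstraction is complete, and for reset nets it also bounds the abstraction (Theorem 17). Conversely, a single correct system with no correct finite abstraction proves undecidability. For networks this gives an exact criterion, valid for every set of communication schedules (Theorem 20).

The closest earlier results establish completeness of finite abstractions for particular problems: coverability [13], and disjointness of two WSTS languages [5]. We show that completeness is forced by decidability alone. Nothing of this kind holds for arbitrary models, where decidability of disjointness and of regular separability are independent [23].

Our basic tool is the simulation of a counter machine on a lossy budget, due to R. Mayr [17]; see also [22]. We use it to let an arbitrary system accelerate its own data exactly when a given machine halts. A combinatorial lemma shows that the accelerated system is then equivalent to a finite one, for every algebraic data type.

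## 2 Well-structured processes

This section fixes the notion of refinement and the classes of systems that we study.

### 2.1 Well-structured transition systems

A *system* has a set $S$ of configurations, a set $S_0\subseteq S$ of initial ones, and transitions $s\xrightarrow{a}t$ labelled from a finite set of actions. The action $\tau$ is silent and the others are visible. We write $\xRightarrow{\tau}$ for a sequence of zero or more silent steps. For visible $a$, we write $\xRightarrow{a}$ for an $a$-step surrounded by silent steps. The set $Tr(W)$ of *traces* of $W$ consists of the visible words of its finite runs from $S_0$. Finite systems are always given explicitly.

**Definition 1.** A *simulation* is a relation $R$ such that $s\,R\,t$ and $s\xrightarrow{a}s'$ imply $t\xRightarrow{a}t'$ for some $t'$ with $s'\,R\,t'$. We write $V\sqsubseteq W$ if some simulation relates every initial configuration of $V$ to an initial configuration of $W$. We write $V\simeq W$ if $V\sqsubseteq W\sqsubseteq V$.

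A *property* is a class $\mathcal P$ of systems. It is

- *invariant* if it is closed under $\simeq$;
- *convex* if $U\sqsubseteq V\sqsubseteq W$ and $U,W\in\mathcal P$ imply $V\in\mathcal P$;
- *refinement-closed* if $V\sqsubseteq W\in\mathcal P$ implies $V\in\mathcal P$.

Each condition implies the previous one.

In a well-quasi-order (wqo), every upward-closed set has a finite *basis* $K$, meaning that it equals the upward closure ${\uparrow}K$. Increasing chains of upward-closed sets stabilize. We write $pre_a(U)$ for the set of configurations with an $a$-step into $U$.

**Definition 2.** A *WSTS* is a finitely branching system with a wqo $\le$ on $S$ such that $s\le t$ and $s\xrightarrow{a}s'$ imply $t\xrightarrow{a}t'$ for some $t'\ge s'$. The set $S_0$ may be infinite.

It is *effective* if configurations $s$ have codes $\#s$ forming a decidable subset of $\mathbb N$, and we are given algorithms that

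- decide $s\le t$, and decide whether ${\uparrow}s$ meets $S_0$;
- compute bases of $S$, of ${\uparrow}s\cap{\uparrow}t$, and of $pre_a({\uparrow}s)$.

An effective WSTS is presented by these algorithms. A procedure for a class of systems need only be correct on inputs that present members of the class. The first half of the next lemma goes back to [1].

**Lemma 3.** For an effective WSTS $W$ and a finite system $A$, the relation $W\sqsubseteq A$ is decidable and $A\sqsubseteq W$ is semi-decidable.

*Proof.* For each state $q$ of $A$, start with $U_q=\emptyset$ and iterate
$$U_q:=\bigcup_a pre_a\Big(\bigcap_{q\xRightarrow{a}q'}U_{q'}\Big).$$
The sets are upward-closed and increase, so they stabilize. Then $\{(s,q):s\notin U_q\}$ is the largest simulation. Thus $W\sqsubseteq A$ iff $S_0$ misses the intersection of the $U_q$ over initial $q$.

For the other direction, search for a finite set $R$ of pairs $(q,s)$ with two properties:

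- each initial $q$ occurs in a pair $(q,s)$ such that ${\uparrow}s$ meets $S_0$;
- if $(q,s)\in R$ and $q\xrightarrow{a}q'$, then $s\xRightarrow{a}t\ge s'$ for some $t$ and some $(q',s')\in R$.

Both are decidable by backward search. Closing $R$ upwards in its second component gives a simulation. Conversely, if $A\sqsubseteq W$, we obtain $R$ by taking, for each $q$, a basis of the configurations that simulate $q$. ∎

For a quasi-order $\preceq$ containing $\le$, let $W_\preceq$ have the same configurations and initial configurations as $W$. It has a step $s\xrightarrow{a}t$ whenever $W$ has a step $s'\xrightarrow{a}t$ with $s'\preceq s$. Clearly $W\sqsubseteq W_\preceq$ and $W_\le\simeq W$. Equivalent configurations have the same successors in $W_\preceq$. So if $\preceq$ has finitely many equivalence classes, then $W_\preceq$ is equivalent to a finite system.

### 2.2 Lossy programs

We describe the concrete models in one syntax.

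**Definition 4.** *Types* are given by
$$\sigma::=Z\mid X\mid\sigma+\sigma\mid\sigma\times\sigma\mid\sigma^*\mid\sigma^\oplus\mid\mu X.\sigma .$$
Here $Z$ is a non-empty finite set, ordered by equality, and $X$ is a type variable. Sums and products are ordered componentwise. The *collections* $\sigma^*$ and $\sigma^\oplus$ are finite lists and finite multisets. For these, $x\le y$ if $x$ is obtained from $y$ by deleting and decreasing entries.

The values of $T=\mu X.F(X)$ are the finite terms $\langle u\rangle$ with $u\in F(T)$. The entries at the $X$-positions of $u$ are the *children* of $\langle u\rangle$. We put $\langle u\rangle\le\langle v\rangle$ if $u\le v$ or if $\langle u\rangle$ is below a child of $\langle v\rangle$. Types without values are excluded.

For example, $\mathbb N=\{\bullet\}^*$, and $\mu X.\,Z\times X^*$ is the type of trees with Kruskal's embedding. Orders of this kind are studied in [14]. Induction on the definition gives the following fact.

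> $(*)$ An inequality $u\le v$ in $F(X)$ is witnessed by a map from the $X$-positions of $u$ to those of $v$, along which entries do not decrease. The inequality survives any change of entries that keeps this condition.

Every type is a wqo when its free variables are. This follows from the lemmas of Dickson and Higman, with one more step for $\mu X.F$. The children occurring in a minimal bad sequence $(\langle u_i\rangle)$ form a wqo $Y$. So $F(Y)$ is a wqo, and $u_i\le u_j$ for some $i<j$, a contradiction.

**Definition 5.** A *lossy program* has a finite control graph, finitely many variables of closed types, and finitely many initial configurations. Each edge carries an action and one instruction. An instruction can

- do nothing, copy a variable, or assign a constant;
- test the value of a variable whose type is a finite set;
- apply an injection, pairing or $\langle\cdot\rangle$, or the inverse of one of these;
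- append an entry to a collection;
- remove and read the first or last entry of a list, or any entry of a multiset.

An inapplicable instruction blocks. In a step, the variables may decrease arbitrarily before and after the instruction. We call such a decrease a *loss*.

**Lemma 6.** From a lossy program one can compute a presentation of it as an effective WSTS.

*Proof.* Order configurations with equal control state pointwise. Compatibility follows from the losses. Branching is finite, since each value has finitely many values below it.

Code values by finite labelled trees, listing multisets in any order. By induction on $c$, the set ${\uparrow}c$ is effectively definable in monadic second-order logic. Hence so is the set of valuations from which a given instruction, executed without loss, can lead above a given valuation. For any definable set $L$, we find a basis of ${\uparrow}L$ by trying finite sets $K\subseteq L$ until $L\subseteq{\uparrow}K$. This test is decidable, and it gives all the required bases. ∎

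**Definition 7.** The following classes are *standard*:

1. all effective WSTS, or all those without silent moves;
2. all lossy programs;
3. all lossy programs with variables of types in $\mathcal T$, for any set $\mathcal T$ of closed $\mu$-free types that contains $\mathbb N$ and the finite sets and is closed under subexpressions.

Each standard class effectively contains all finite systems, up to $\simeq$.

**Example 8.** The smallest choice of $\mathcal T$ gives *reset nets*, that is, VASS whose transitions may also set a counter to zero. Adding the types $Z^*$ gives *lossy channel systems*. Both identifications hold up to computable translations that preserve $\simeq$, with silent moves allowed.

Indeed, adding losses to a monotone system preserves $\simeq$. A counter is copied by resets and transfer loops. A channel is copied, emptied, or read at its far end by rotating it with a marker. Each of these silent routines can produce the intended result, and never a larger one. So our theorems apply to both models.

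## 3 Decidable properties of well-structured processes

Fix a standard class $\mathcal K$. Suppose that $\mathcal P$ is refinement-closed and decidable for finite systems, and let $A_1,A_2,\dots$ enumerate the finite systems. Lemma 3 gives the following procedure.

> **Algorithm 1.** Input: $W\in\mathcal K$.
>
> For $i=1,2,\dots$ and each $j\le i$:
> 1. If $A_j\in\mathcal P$ and $W\sqsubseteq A_j$, return **true**.
> 2. If $A_j\notin\mathcal P$ and the test $A_j\sqsubseteq W$ succeeds within $i$ steps, return **false**.

Its answers are correct. We shall prove that it terminates on every input whenever $\mathcal P$ is decidable on $\mathcal K$ by any method at all.

A *machine* $M$ is a deterministic counter machine with zero tests, started with empty counters. By adding a step counter and a final clean-up, we put it in a normal form:

- it performs at least one increment;
- if it halts, its counters are then empty;
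- if it does not halt, the sum of its counters is unbounded.

Let $B=B(M)\in\{1,2,\dots,\infty\}$ be the supremum of this sum. Then $M$ halts iff $B<\infty$. Given $i$, we can decide whether $i\le B$, and compute $B$ if not.

Most of this section proves the next statement.

**Proposition 9.** From $W\in\mathcal K$ and a machine $M$, one can compute $W_M^-,W_M^+\in\mathcal K$ such that:

1. $W_M^-\sqsubseteq W\sqsubseteq W_M^+$;
2. if $M$ does not halt, both are equivalent to $W$;
3. if $M$ halts, each is equivalent to a finite system.

### 3.1 Effective systems

**Lemma 10.** Proposition 9 holds for the classes in Definition 7(1).

*Proof.* Put $s\preceq t$ if every $u\le s$ with $\#u\le B$ also satisfies $u\le t$. This is $\le$ when $B=\infty$, and it has finitely many classes otherwise. For $B=\infty$ let $W_M^+=W$. For finite $B$ let $W_M^+$ be $W_\preceq$, ordered by $\preceq$. To make it finitely branching, keep one successor in each class for each configuration and action.

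We must present this system without knowing which case holds. If $\#s\le B$, then $\{t:s\preceq t\}={\uparrow}s$. Otherwise we know $B$, and this set is a known finite intersection of sets ${\uparrow}u$. Either way we can compute a $\le$-basis $\beta(s)$ for it. This decides the order and the test for initial configurations. The $\le$-bases of $S$, of ${\uparrow}\beta(s)\cap{\uparrow}\beta(t)$ and of $pre_a({\uparrow}\beta(s))$, computed in $W$, serve as the required $\preceq$-bases.

For $B=\infty$ let $W_M^-=W$. For finite $B$, let it have the configurations $S'=\{s:\#s\le B\}$, ordered by $\le$. It has a step $s\xrightarrow{a}t$ if $s\in pre_a({\uparrow}t)$ in $W$, and $t$ is initial if ${\uparrow}t$ meets $S_0$. The order $\le$ is a simulation into $W$.

The tests of $W$ serve unchanged for $W_M^-$. To obtain a basis, first compute the corresponding basis $K$ in $W$. If all its codes are at most $B$, return $K$. Otherwise we know $B$, and we list ${\uparrow}K\cap S'$. Neither construction introduces silent moves. ∎

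### 3.2 Pumping in algebraic data types

A lossy program cannot reliably compute an abstraction of its own state, because losses can corrupt the computation. We therefore look for operations that are simple enough to survive losses, yet strong enough to make the system finite.

Let $T=\mu X.F(X)$ be closed. A *frame* is a value $f$ of $F(T+\{\square\})$. We write $f[s]\in T$ for the result of filling all holes $\square$ with $s$ and applying $\langle\cdot\rangle$. This is monotone in $f$ and $s$. A frame is *proper* if it has a hole, and then $s\le f[s]$. For a list $\gamma=f_1\cdots f_k$, put $\gamma[s]=f_1[\cdots f_k[s]\cdots]$.

Fix a finite $B\ge1$. A *pumping step* replaces a subterm of a value in one of two ways, for any $N\ge0$:
$$\alpha\,p^B\beta\ \mapsto\ \alpha\,p^N\beta,\qquad\qquad \gamma^B[s]\ \mapsto\ \gamma^N[s].$$
On the left, $\alpha,p,\beta$ are collections, and juxtaposition is concatenation or multiset sum. On the right, $\gamma$ is a list of proper frames. A frame may have several holes, so this rule can deepen a complete binary tree.

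Write $x\rightsquigarrow y$ if losses and pumping steps lead from $x$ to $y$. Write $x\sim y$ if $x\rightsquigarrow y\rightsquigarrow x$. Both relations are preserved by all constructors.

**Lemma 11.** On every closed type, $\sim$ has finitely many classes.

*Proof.* We use induction on the size of the type, where finite sets and variables have size one. Finite sets, sums and products are immediate.

Let $T=\mu X.F(X)$, and suppose that it has infinitely many classes. Since $T$ is a wqo, there is a minimal downward-closed set $D\subseteq T$ meeting infinitely many classes. For every $t\in D$, the set $D\setminus{\uparrow}t$ meets only finitely many. Two such sets cannot cover $D$. Hence every finite subset of $D$ has an upper bound in $D$.

*Step 1: frames that preserve $D$.* Let $K$ be a finite basis of the upward-closed set $\{u\in F(T):\langle u\rangle\notin D\}$. Choose $t_0\in D$ above all the $X$-entries of members of $K$ that lie in $D$. For $d=\langle u\rangle\in D$, let $f_d$ be the frame obtained from $u$ by replacing each child in ${\uparrow}t_0$ with a hole. We claim that
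$$f_d[x]\in D\quad\text{for all }x\in D.\tag{1}$$
Otherwise some $k\in K$ is below $f_d$ with its holes filled by $x$. Take a witnessing map as in $(*)$. An entry of $k$ that is sent to a hole is below $x$, so it lies in $D$. It is therefore below $t_0$, and so below the original child of $d$ at that position. By $(*)$ we get $k\le u$, contradicting $d\in D$.

*Step 2: finitely many frames suffice.* The children that remain in the frames $f_d$ lie in $D\setminus{\uparrow}t_0$, so they fall into finitely many classes. Let $Z$ consist of these classes and $\square$. Each $f_d$ determines a value of $F(Z)$, and this type has finitely many classes by induction. Substituting values of $T$ for the elements of $Z$ preserves losses and pumping steps. So there are $d_1,\dots,d_m\in D$ such that every $d\in D$ has an index $i$ with
$$f_d[x]\sim f_{d_i}[x]\quad\text{for all }x\in T.\tag{2}$$

*Step 3: one element generates $D$.* Let $\gamma$ list the proper frames among the $f_{d_i}$. Choose $s\in D$ above all the $d_i$. We show by induction on $N$ that $\gamma^N[s]\rightsquigarrow d$ for every $d\in D$ of height at most $N$. Here a childless value has height one.

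Put $x=\gamma^{N-1}[s]$ and take $i$ from (2). We have $\gamma^N[s]\ge f_{d_i}[x]$. If $f_{d_i}$ is proper, this is because it occurs in $\gamma$. Otherwise it is because $f_{d_i}[x]=d_i\le s$. Hence
$$\gamma^N[s]\rightsquigarrow f_{d_i}[x]\rightsquigarrow f_d[x]\rightsquigarrow d,$$
where the last step applies the induction hypothesis at each hole.

By (1), the value $t=\gamma^B[s]$ lies in $D$. Pumping shows that $t\rightsquigarrow d$ for every $d\in D$. So $D\cap{\uparrow}t$ lies in one class, while $D\setminus{\uparrow}t$ meets finitely many. This contradicts the choice of $D$.

Finally, $\sigma^*$ is isomorphic to $\mu X.(\{\bullet\}+\sigma\times X)$, and pumping steps of the latter are pumping steps of lists. The argument above only needs $\{\bullet\}+\sigma\times Z$ to have finitely many classes, which follows from the hypothesis for $\sigma$. Multisets follow by forgetting the order of a list. ∎

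### 3.3 Pumping in the presence of losses

A *procedure* is a program fragment with silent edges, an entry and an exit. It initializes its own auxiliary variables. It may block or run forever, and its *outputs* are the results of the runs that reach the exit. All loops below are left nondeterministically.

The first lemma is a variant of the budget construction of [17].

**Lemma 12.** There are procedures $\mathsf{boost}$ and $\mathsf{grow}$, using only counters, whose outputs on input $n$ are at most $n+1$. The output $n+1$ is possible for $\mathsf{boost}$ iff $n\ge B$, and for $\mathsf{grow}$ iff $n<B$.

*Proof.* Both procedures reset the counters of $M$ and simulate it, using the input as a budget. An increment takes one unit from the budget and a decrement returns one. The zero branch of a test resets the tested counter. The total never increases. If it does not decrease, the simulation is faithful.

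On reaching the halting state, $\mathsf{boost}$ adds one to the budget and outputs it. Output $n+1$ thus requires a faithful halting run within budget $n$. Such a run exists iff $n\ge B$.

The procedure $\mathsf{grow}$ instead stops just before some increment. It resets the budget, moves the counters of $M$ into it, and adds one. Output $n+1$ requires a faithful run whose counter sum is about to pass from $n$ to $n+1$. Such a run exists iff $n<B$. ∎

Next we need to traverse values. A *call* is a place where a procedure hands over two values and receives one. We assume nothing about the value received, and the caller's variables may decrease in the meantime. If the entries of a value $w$ are triples, then $\pi_iw$ is obtained by keeping their $i$th components.

**Lemma 13.** For every type $F$ there is a procedure $\mathsf{walk}_F$ with inputs $x,y$ and output $z$, which makes $X$-calls for each free variable $X$ of $F$. The types of $x,y,z$ are the instances of $F$ determined by the types of these calls. It has the following properties.

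(a) The arguments of every $X$-call are below $X$-entries of $x$ and $y$, respectively.

(b) Every run with output $z$ has a *witness*. This is a value $w$ of $F$ whose entries are triples (argument, argument, result) of calls in the run, such that $\pi_1w\le x$, $\pi_2w\le y$ and $z\le\pi_3w$.

(c) For every value $w$ of $F$ whose entries are triples, some run on $\pi_1w,\pi_2w$ makes one call per entry and outputs $\pi_3w$, provided the calls return the third components.

If $F$ is closed and $\mu$-free, the procedure only uses subexpressions of $F$ as types.

*Proof.* We use induction on $F$.

- For a variable, make a call.
- For a finite set, test that both inputs equal some constant, and output that constant.
- For a sum, test that the inputs lie in the same summand, and continue there.
- For a product, treat the components in turn.
- For a collection, start with an empty output. Repeatedly remove the first entry of each input (any entry, for multisets), walk on these two entries, and append the result.

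In these cases, witnesses are assembled from the witnesses of the parts, and (a) and (c) are immediate.

For $\mu Y.G$ we use recursion. An *activation* removes the outer brackets of its inputs, runs $\mathsf{walk}_G$, and puts brackets around the result. At a $Y$-call it saves a record and starts a new activation. The record contains the return point and all variables of $\mathsf{walk}_G$, including any inner stacks. Records are appended to a list, which is initially empty.

When an activation ends, it has two choices. It can exit the whole procedure with its result. Or it can remove the last record, restore the saved variables, and deliver its result at the saved return point. The run without losses gives (c).

A loss can delete a record or decrease the saved values. It cannot change a return point, whose type is a finite set. So the records on the list always belong to ancestors of the current activation, although a result may be delivered to a remote ancestor.

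By (a) for $G$, the inputs of an activation are below children of its parent's inputs. They are therefore below the inputs of all its ancestors. Together with $(*)$, this gives (a). It also shows that a witness for an activation is a witness for the inputs of each ancestor.

We prove (b) for activations, in the order in which they end. Take the witness for the activation's run of $\mathsf{walk}_G$. Each of its $Y$-entries records a call whose result came from an activation that ended earlier. That activation has a witness, which is valid for the arguments of the call. Substitute these witnesses for the $Y$-entries and add brackets. By monotonicity, the result is a witness for the activation. The witness of the activation that exits is then one for the whole run. ∎

For a closed type, write $\mathsf{meet}$ for this procedure. By (b), its outputs are common lower bounds of its inputs. Every common lower bound is an output: lose both inputs down to it and use (c).

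**Lemma 14.** For every closed type $\sigma$ there is a procedure $\mathsf{acc}$, computable from $\sigma$ and $M$, with the following properties. Write $y\preceq x$ if it can output $y$ on input $x$.

1. The relation $\preceq$ is a quasi-order containing $\le$.
2. If $B=\infty$, it equals $\le$.
3. If $B<\infty$, it has finitely many classes.

If $\sigma$ is $\mu$-free, the procedure uses only $\mathbb N$, finite sets and subexpressions of $\sigma$ as types.

*Proof.* We first build a procedure $\mathsf{pump}$ for collections and for $\mu$-types. For $B=\infty$ its outputs will be below its input. For finite $B$ it will be able to perform any pumping step on its whole input.

*Collections.* On input $x$, do the following.

1. Move an initial part $\alpha$ of $x$ to the output.
2. Move the next block of entries into a variable $p$, and set $n:=1$.
3. Repeatedly remove a further block $r$, set $p:=\mathsf{meet}(p,r)$, and increment $n$.
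4. Apply $\mathsf{boost}$ to $n$ any number of times.
5. Repeatedly decrement $n$ and append a copy of the entries of $p$ to the output.
6. Move the remaining part $\beta$ of $x$ to the output.

Suppose that $m$ blocks were removed. After step 3, $p$ is below each of them, so $\alpha p^m\beta$ is below the input. If $B=\infty$, step 4 cannot increase $n$, and the output is below $\alpha p^m\beta$. If $B$ is finite, we can split $\alpha p^B\beta$ exactly and raise $n$ from $B$ as far as we wish.

*The type $T=\mu X.F(X)$.* We turn the input into a list $\gamma$ of frames, as in a zipper [15] but with several holes per frame. Start with $\gamma$ empty and the input in $x$.

1. Repeat the following. Read $x=\langle u\rangle$ and run $\mathsf{walk}_F(u,u)$. Answer each call, with first argument $e$, either by returning $e$, or by setting $x:=\mathsf{meet}(x,e)$ and returning $\square$. Append the resulting frame to $\gamma$.
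2. Apply $\mathsf{pump}$ for lists to $\gamma$.
3. Repeatedly remove the last frame $f$ of $\gamma$ and set $x:=f[x]$, using $\mathsf{walk}_F$ to fill the holes. Output $x$.

The variable $x$ does not belong to the walks and is not saved in their records.

Let $x_0$ be the input. Let $f_i$ and $x_i$ be the frame and the value of $x$ after the $i$th round of step 1. Then $x_i\le x_{i-1}$, and $x_i$ is below every argument for which that round returned $\square$. Lemma 13(b) therefore gives $f_i[x_i]\le x_{i-1}$.

If $B=\infty$, step 2 acts as a loss. So the frames used in step 3 are below $f_{i_1},f_{i_2},\dots$ for some $i_1>i_2>\cdots$. By induction, $x\le x_{i_j}$ before the $j$th of them is used, and $x\le x_{i_j-1}$ afterwards. The output is thus below $x_0$.

If $B$ is finite and the input is $\delta^B[s]$ for a list $\delta$ of proper frames, then step 1 can produce $\gamma=\delta^B$ and $x=s$. Steps 2 and 3 can then produce $\delta^N[s]$.

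*The procedure $\mathsf{acc}$.* Repeat $x:=\mathsf{meet}(x,x)$ any number of times, with one change. Every intermediate result of collection or $\mu$-type, at any depth, may be passed through $\mathsf{pump}$. The loop gives property 1. If $B=\infty$, the extra calls act as losses, which gives property 2. If $B$ is finite, one round can perform any pumping step on any subterm. So $x\rightsquigarrow y$ implies $y\preceq x$, and Lemma 11 gives property 3. ∎

*Proof of Proposition 9.* By Lemma 10 we may assume that $W$ is a lossy program. Call a configuration *main* if its control state belongs to $W$. In main configurations we ignore auxiliary variables, since they are initialized before use.

To obtain $W_M^+$, add at every control state, for every variable, a silent loop applying $\mathsf{acc}$. Extend $\preceq$ pointwise to configurations. We claim that $W_M^+\simeq W_\preceq$.

A step of $W_\preceq$ is matched by running the loops and then taking a step of $W$. Conversely, relate a main configuration $c$ to $s$ if $c\preceq s$. Relate a configuration inside a loop to $s$ if all its exits are $\preceq s$. This is a simulation into $W_\preceq$, which proves the claim. Lemma 14 now gives the required properties of $W_M^+$.

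To obtain $W_M^-$, insert the following after every edge of $W$. Set a counter $n$ to zero and apply $\mathsf{grow}$ to it any number of times. Then replace each variable $x$ of $W$ by $\mathsf{meet}(x,x)$, decrementing $n$ before every instruction of these walks.

The inserted code never increases a variable of $W$, so $W_M^-\sqsubseteq W$. If $B=\infty$, it can leave all variables unchanged, so $W_M^-\simeq W$.

If $B$ is finite, then $n\le B$ throughout. A walk on a closed type builds its output from constants and never copies a part of its input into it. So it has finitely many possible outputs within $B$ instructions, and finitely many main configurations are reachable. Replace each reachable configuration inside the inserted code by the set of main configurations to which it can exit, with a silent step to each of them. This gives an equivalent finite system.

Both programs use only types allowed in $\mathcal K$. ∎

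### 3.4 The characterization

We can now prove the analogue of the Rice–Shapiro theorem.

**Theorem 15.** Let $\mathcal K$ be a standard class and $\mathcal P$ an invariant property. If $\mathcal P$ is semi-decidable on $\mathcal K$, then for every $W\in\mathcal K\cap\mathcal P$ there are finite systems $A^-,A^+\in\mathcal P$ with
$$A^-\sqsubseteq W\sqsubseteq A^+ .$$
A convex property is semi-decidable on $\mathcal K$ if and only if it satisfies this condition and is semi-decidable for finite systems.

*Proof.* The set of machines $M$ with $W_M^+\in\mathcal P$ is recursively enumerable. By Proposition 9, it contains every non-halting machine. The non-halting machines do not form a recursively enumerable set, so it also contains a halting one. This gives $A^+$. The same argument with $W_M^-$ gives $A^-$.

For the converse, enumerate pairs of finite systems in $\mathcal P$ and test $A^-\sqsubseteq W\sqsubseteq A^+$ by Lemma 3. Convexity makes a positive answer correct. ∎

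**Theorem 16.** A refinement-closed property $\mathcal P$ is decidable on a standard class $\mathcal K$ if and only if the following three conditions hold.

- **(F)** $\mathcal P$ is decidable for finite systems.
- **(A)** Every $W\in\mathcal K\cap\mathcal P$ has a finite abstraction $A\sqsupseteq W$ in $\mathcal P$.
- **(C)** Every $W\in\mathcal K\setminus\mathcal P$ has a finite counterexample $A\sqsubseteq W$ outside $\mathcal P$ with finitely many traces.

In that case Algorithm 1 decides it.

*Proof.* Under these conditions Algorithm 1 terminates. Conversely, let $\mathcal P$ be decidable on $\mathcal K$. Then (F) is immediate, and (A) follows from Theorem 15.

For (C), let $W\notin\mathcal P$. Let $W^\circ$ have configurations $S\times\mathbb N$, initial set $S_0\times\mathbb N$, and steps $(s,n+1)\xrightarrow{a}(t,n)$ for $s\xrightarrow{a}t$. There is a system $W'\in\mathcal K$ with $W^\circ\sqsubseteq W'\sqsubseteq W$ in which every run has finitely many visible actions. For effective WSTS, take $W^\circ$ with the product order. For programs, add a counter that is silently raised at the start and decremented before each edge.

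Suppose that $W'\in\mathcal P$. By (A), some finite $A\in\mathcal P$ satisfies $W^\circ\sqsubseteq A$. Relate $s$ to a state $q$ of $A$ if $q$ simulates $(s,n)$ for every $n$.

This relation is a simulation. Indeed, if $s\xrightarrow{a}t$, then for each $n$ some $q'$ with $q\xRightarrow{a}q'$ simulates $(t,n)$. As $A$ is finite, one $q'$ works for infinitely many $n$, and hence for all $n$. The same reasoning applies to initial configurations. So $W\sqsubseteq A$, contradicting $W\notin\mathcal P$.

Thus $W'\notin\mathcal P$. Theorem 15, applied to the complement of $\mathcal P$, gives a finite $A\sqsubseteq W'$ outside $\mathcal P$. No reachable cycle of $A$ has a visible action, so $A$ has finitely many traces. ∎

For reset nets we can say which abstraction works. Assume that counters start at zero, and that a transition increments, decrements or resets at most one counter. The *counter abstraction* $W^{(B)}$, as in [18], has counter values $0,\dots,B-1,\omega$. Incrementing $B-1$ gives $\omega$, and only a reset changes $\omega$.

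**Theorem 17.** Let $\mathcal P$ be invariant. Suppose that a deterministic Turing machine accepts exactly the reset nets in $\mathcal P$, using space at most $f(n)$ on accepted inputs of size $n$. Assume that $f$ is non-decreasing and $f(n)\ge n$. Then there is a constant $c$ such that every reset net $W\in\mathcal P$ of size $n\ge2$ satisfies $W^{(B)}\in\mathcal P$ for some
$$B\le 2^{\,c\,f(n^c)} .$$

*Proof.* For reset nets, build $W_M^+$ using only loops of $\mathsf{boost}$ on each counter. This is a reset net, computable in polynomial time. As before, it is equivalent to $W_\preceq$, where now $k\preceq l$ iff $k\le l$ or $l\ge B$. For finite $B$, identifying all values at least $B$ with $\omega$ shows that $W_\preceq\simeq W^{(B)}$.

For a counter machine $U$, consider the machine that loads the binary code of $(U,W)$ into a counter by repeated doubling and then runs $U$. Let $M(U,W)$ be its normal form. It has polynomial size.

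Fix a counter machine $U_0$ that, on input $(U,W)$, constructs $W^+_{M(U,W)}$, runs the Turing machine on it, and halts iff it accepts. We use the usual simulation, which stores a tape of length $\ell$ in counters of value $2^{O(\ell)}$.

Then $M=M(U_0,W)$ halts iff $W_M^+\in\mathcal P$. If it did not halt, we would have $W_M^+\simeq W\in\mathcal P$, a contradiction. So it halts, and $W^{(B(M))}\in\mathcal P$.

Before normalization, its counters stay below $2^{O(f(n^d))}$ for a constant $d$. It has a fixed number of counters and never repeats a configuration. So its running time, and hence $B(M)$, has a bound of the same form. ∎

We record three consequences. Given a distinguished action $\mathsf{err}$, let $L(W)$ be the set of words $w$ without $\mathsf{err}$ such that $w\,\mathsf{err}\in Tr(W)$. This is the usual coverability language.

**Corollary 18.** Let $\mathcal K$ be a standard class, with the input $W$ ranging over $\mathcal K$.

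1. A decidable refinement-closed property that holds for all finite systems with finitely many traces holds throughout $\mathcal K$.
2. Fix $V\in\mathcal K$. Then $W\sqsubseteq V$ is decidable iff $V$ is equivalent to a finite system. Likewise, $Tr(W)\subseteq Tr(V)$ is decidable iff $Tr(V)$ is regular.
3. Fix an arbitrary language $L$. Then $L(W)\cap L=\emptyset$ is decidable iff disjointness of $L$ from a given regular language is decidable, and every $L(W)$ disjoint from $L$ is contained in a regular language disjoint from $L$.

*Proof.* Item 1 follows from (C). In item 2, necessity is (A) with $W=V$. Sufficiency follows from Lemma 3, since trace inclusion in a deterministic system coincides with simulation.

In item 3, necessity follows from (F) and (A). For sufficiency, search in parallel for a regular separator and for a common word. The tests on $W$ are coverability tests in its product with a finite automaton. ∎

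Item 1 rules out every non-trivial refinement-closed liveness property at once. When $L$ is itself the language of an effective WSTS, disjointness is decidable, and item 3 yields the separability theorem of [5] for such systems. But item 3 needs no structure on $L$.

Theorem 16 fails for VASS. The property that every run has finitely many visible actions is decidable for them [10], and it violates the conclusion of item 1.

## 4 Coverability problem for arbitrary network semantics

We return to networks. A *process* is a system whose visible actions are $\mathsf{err}$ and the broadcasts $!!a$ and receptions $??a$, for $a$ in a finite alphabet $\Sigma$. The action $\mathsf{err}$ signals that the target configuration is covered.

**Definition 19.** A *schedule* is a finite set $V$ of nodes with a sequence $(v_1,N_1),\dots,(v_m,N_m)$, where $v_i\in V$ is a sender and $N_i\subseteq V\setminus\{v_i\}$ is its set of receivers. A *semantics* is any set of schedules.

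Given letters $a_1,\dots,a_m$, the *local word* of a node $v$ lists, in order, $!!a_i$ when $v=v_i$ and $??a_i$ when $v\in N_i$. A process $W$ is *unsafe* under a semantics if, for one of its schedules and some letters, all local words are in $Tr(W)$ and at least one is in $L(W)$. Otherwise $W$ is *safe*. The *coverability problem* asks whether $W$ is unsafe.

Reconfiguration is the set of all schedules. A static semantics takes $N_i$ to be the neighbourhood of $v_i$ in a graph from a given class. Directed links, constrained reconfiguration and bounds on message loss fit the definition in the same way.

**Theorem 20.** For every semantics and every standard class $\mathcal K$, the following are equivalent.

1. Coverability is decidable for processes in $\mathcal K$.
2. Coverability is decidable for finite processes, and for every safe $W\in\mathcal K$ there is a safe finite process $A$ with $Tr(W)\subseteq Tr(A)$.
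3. Coverability for processes in $\mathcal K$ is decided by an algorithm that knows $\Sigma$ and accesses $W$ only by asking whether $Tr(W)$ meets given regular languages.

*Proof.* Safety is refinement-closed, so Theorem 16 gives (1)⇒(2).

Assume (2), and enumerate the finite processes $A$. Answer "safe" if $A$ is safe and $Tr(W)\subseteq Tr(A)$. Answer "unsafe" if $A$ is unsafe and $Tr(A)$ is a finite subset of $Tr(W)$. Both tests use only the permitted questions. One of them eventually succeeds, since unsafety is witnessed by finitely many traces. This gives (3).

Each question in (3) is a coverability test in the product of $W$ with a finite automaton, so (3)⇒(1). ∎

The algorithm of [3] for reconfiguration only tests coverability in a single process. Theorem 20 shows that every decidable semantics has an algorithm with this feature. We now give one family of semantics where the abstraction condition holds, and one semantics where it fails.

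### 4.1 Well-quasi-ordered topologies

For a class $\mathcal C$ of graphs, consider the static semantics in which nodes may crash permanently. The receivers of a broadcast are the sender's neighbours that have not crashed.

If every configuration can receive every message, crashes do not affect coverability, and this is the problem studied in [3]. That assumption is also needed for the compatibility argument in [3, Lemma 16], since a larger graph may give the sender additional neighbours.

The next proof uses a finitely described invariant, in the spirit of [5].

**Proposition 21.** Let $W$ be a well-structured process. Suppose that the induced subgraphs of members of $\mathcal C$, labelled by configurations of $W$, form a wqo under induced embeddings that do not decrease labels. If $W$ is safe under the static semantics with crashes on $\mathcal C$, then it has a safe finite abstraction.

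*Proof.* A step of the network is a silent move, a broadcast, or the deletion of a node. Let $U$ be the set of labelled graphs from which some node can come to enable $\mathsf{err}$. It is upward-closed, by compatibility and because surplus nodes can be deleted. Let $K$ be the set of labels that occur in a finite basis of $U$.

Put $s\preceq t$ if every member of $K$ below $s$ is below $t$. This quasi-order has finitely many classes, and $U$ is closed under raising labels along $\preceq$.

A step of the network of $W_\preceq$ lowers labels along $\preceq$ and then takes a step of the network of $W$. So a run that starts outside $U$ stays outside $U$. All initial graphs are outside $U$. A graph in which some label enables $\mathsf{err}$ in $W_\preceq$ is inside $U$. Hence $W_\preceq$ is safe. ∎

The hypothesis holds for all three classes of topologies in [3]. On these classes, the problem for effective well-structured processes thus reduces to the finite-state problem.

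### 4.2 Point-to-point messages with a barrier

Consider the schedules in which every step but the last has exactly one receiver, and the last step is received by all other nodes.

**Theorem 22.** Under this semantics, coverability is decidable for finite processes. It is undecidable for every standard class, in particular for reset nets.

*Proof.* For a finite process, count the nodes in each state. The creation of initial nodes, the silent moves and the point-to-point steps form a Petri net. The markings from which the last step is possible, with some node then able to perform $\mathsf{err}$, form a computable semilinear set. Reachability of such a set reduces to Petri net reachability, which is decidable [16].

Now take a process $W$ with one counter and two branches.

- A *master* performs $(!!a)^n(??b)^m\,!!end\ \mathsf{err}$ for some $m<n$.
- A *worker* performs $??a\ !!b\ ??end$.

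It belongs to every standard class, up to $\simeq$.

This process is safe. A node that can perform $\mathsf{err}$ is a master whose last action was $!!end$. All nodes take part in the last step, so that step is this broadcast. All other nodes are therefore workers that have received one $a$ and sent one $b$. This forces $m=n$, which is impossible.

Let $A$ be a finite process with $k$ states and $Tr(W)\subseteq Tr(A)$. Consider the master trace with $m=k$ and $n=k+k!$. A run of $A$ on it has a cycle that reads between $1$ and $k$ letters $??b$ and no other visible action. Repeating this cycle gives a trace with $m=n$. Together with $n$ workers, this trace shows that $A$ is unsafe. Theorem 20 now gives undecidability. ∎

## 5 Conclusion

For reset nets, lossy channel systems, lossy programs over algebraic data types and effective WSTS, we have characterized the decidable properties that are closed under weak-simulation refinement. They are exactly those decided by a search for finite abstractions and finite counterexamples. For these classes of processes, this determines when a decidability result for coverability in finite-state broadcast networks extends to well-structured networks.

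For the concrete models, our proofs use silent moves. They do not cover properties that observe such moves, like termination in its usual sense. It remains open whether the decidable refinement-closed properties of VASS have a similar description, with a richer family in place of the finite systems.

## References

1. P. A. Abdulla, K. Čerāns, B. Jonsson, Y.-K. Tsay. General decidability theorems for infinite-state systems. LICS 1996.
2. P. A. Abdulla, B. Jonsson. Undecidable verification problems for programs with unreliable channels. *Information and Computation* 130, 1996.
3. A. R. Balasubramanian. Parameterized verification of coverability in well-structured broadcast networks. GandALF 2018. arXiv:1809.03099.
4. A. R. Balasubramanian, F. Schmidt. The complexity of nested reset counter systems. arXiv:2605.14850, 2026.
5. W. Czerwiński, S. Lasota, R. Meyer, S. Muskalla, K. Narayan Kumar, P. Saivasan. Regular separability of well-structured transition systems. CONCUR 2018. arXiv:1702.05334.
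6. G. Delzanno, A. Sangnier, R. Traverso, G. Zavattaro. On the complexity of parameterized reachability in reconfigurable broadcast networks. FSTTCS 2012.
7. G. Delzanno, A. Sangnier, G. Zavattaro. Parameterized verification of ad hoc networks. CONCUR 2010.
8. G. Delzanno, A. Sangnier, G. Zavattaro. On the power of cliques in the parameterized verification of ad hoc networks. FoSSaCS 2011.
9. C. Dufourd, A. Finkel, Ph. Schnoebelen. Reset nets between decidability and undecidability. ICALP 1998.
10. J. Esparza. On the decidability of model checking for several μ-calculi and Petri nets. CAAP 1994.
11. J. Esparza, A. Finkel, R. Mayr. On the verification of broadcast protocols. LICS 1999.
12. A. Finkel, Ph. Schnoebelen. Well-structured transition systems everywhere! *Theoretical Computer Science* 256, 2001.
13. G. Geeraerts, J.-F. Raskin, L. Van Begin. Expand, Enlarge and Check: new algorithms for the coverability problem of WSTS. *Journal of Computer and System Sciences* 72, 2006.
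14. R. Hasegawa. Two applications of analytic functors. *Theoretical Computer Science* 272, 2002.
15. G. Huet. The zipper. *Journal of Functional Programming* 7, 1997.
16. E. W. Mayr. An algorithm for the general Petri net reachability problem. *SIAM Journal on Computing* 13, 1984.
17. R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.
18. A. Pnueli, J. Xu, L. Zuck. Liveness with (0,1,∞)-counter abstraction. CAV 2002.
19. H. G. Rice. On completely recursively enumerable classes and their key arrays. *Journal of Symbolic Logic* 21, 1956.
20. S. Schmitz, G. Zetzsche. Coverability is undecidable in one-dimensional pushdown vector addition systems with resets. RP 2019.
21. Ph. Schnoebelen. Bisimulation and other undecidable equivalences for lossy channel systems. TACS 2001.
22. Ph. Schnoebelen. Lossy counter machines decidability cheat sheet. RP 2010.
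23. R. S. Thinniyam, G. Zetzsche. Regular separability and intersection emptiness are independent problems. FSTTCS 2019. arXiv:1908.04038.
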